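# Minimax Identification of Hammerstein Systems down to Zero Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—The nonlinearity of a Hammerstein system is recovered, up to an additive constant, from $n$ input–output pairs. The input is i.i.d. on the $d$-dimensional cube, with an unknown density bounded away from zero. The characteristic has Hölder smoothness $s$. The impulse response is unknown, begins with $g_0=1$, and has energy $O(k^{-2r})$ beyond lag $k$. The output noise is independent of the input and has level $\sigma\in[0,1]$. The minimax mean integrated square error is shown to be of exact order $n^{-2s/d}+((\sigma^2+n^{-2r})/n)^{2s/(2s+d)}$, and an explicit recursive algorithm attains it. In particular, for exponentially stable dynamics and noiseless measurements, the classical rate $n^{-2s/(2s+d)}$ improves to $n^{-2s/d}$. The exact minimax constant is also found for fixed Gaussian white noise, a scalar input with bounded density, $r>1/2$, and a periodic Sobolev ball from which nearly constant characteristics are removed. It is attained without knowledge of the density or the dynamics.**

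***Index Terms*—Hammerstein system, nonparametric regression, minimax rate, noiseless recovery, Pinsker constant.**

## I. Introduction

A Hammerstein system passes its input $U_t$ through a memoryless characteristic $m$ and then through a linear filter with impulse response $\{g_j\}$. The output $Y_t$ is measured with noise of variance $\sigma^2$. If $g_0=1$, the regression of $Y_t$ on $U_t$ equals $m$ plus a constant, and most nonparametric identification algorithms estimate this regression; see [6]. Past inputs then act as a second disturbance, and the total noise variance is

$$\sigma^2+\operatorname{var}(m(U_0))\sum_{j\ge1}g_j^2 .$$

It does not vanish even when the measurements are exact.

Greblicki and Pawlak [5] estimated the regression from order statistics, assuming of the input density only that it is bounded away from zero. For stable finite-dimensional dynamics and a characteristic that is Lipschitz of order $s$, their mean integrated square error (MISE) is $O(n^{-4s^2/(2s+1)})$ if $s\le1/2$ and $O(n^{-2s/(2s+1)})$ if $1/2\le s\le1$. The second exponent is Stone's [13] and cannot be improved at a fixed noise level. This leaves open how much of the error due to the dynamics is unavoidable.

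This paper answers that question under the same assumption on the density. We allow any smoothness $s$, any input dimension $d$, and impulse responses whose energy beyond lag $k$ is $O(k^{-2r})$, $r\ge0$. Uniformly in $0\le\sigma\le1$, the minimax MISE for recovering $m$ up to an additive constant is of order

$$n^{-2s/d}+\left(\frac{\sigma^2+n^{-2r}}{n}\right)^{2s/(2s+d)},$$

with no logarithmic factor (Theorems 1 and 2). Thus the variance of the system noise can be reduced from a constant to $n^{-2r}$. For $r<s/d$ and small $\sigma$, what remains of it determines the rate.

At a fixed noise level, the gain is in the constant. Theorem 3 treats a scalar input with bounded density, Gaussian white noise, $r>1/2$, and Sobolev characteristics that are not nearly constant. The variance governing the exact minimax risk is then $\sigma^2/\sum_{j\ge0} g_j^2$, so the unknown dynamics make the problem easier.

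The closest work on dynamic models is that of Linton and Mammen [9]. They use all lags of a distributed lag model whose filters depend on a finite-dimensional parameter, and prove pointwise asymptotic normality at a fixed noise level. The variance reduction by $\sum g_j^2$ appears there. For memoryless regression, noiseless recovery from random points is studied in [7], [8]. DeVore *et al.* [2] obtain the memoryless minimax rate as a function of $\sigma$, with observations on a grid. We know of no earlier result that gives these low-noise rates under unknown dynamics of infinite order, or that identifies the term $n^{-2r}$. Exact constants go back to Pinsker [12]; see [4] for regression with unequal variances.

Our algorithm updates the two subsystems repeatedly, an idea due to Narendra and Gallman [11] and analyzed for parametric models in [1]. It works on blocks of data of doubling length. The main point of the analysis is that the error contracts even when the numbers of lags and basis functions are both proportional to the block length.

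## II. Preliminaries

Let $\{U_t;\ t\in\mathbb Z\}$ be independent random vectors in $[0,1]^d$ with a common density $f$ such that

$$f\ge\delta>0. \tag{1}$$

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(f)$, and $\|\cdot\|_2$ for the Lebesgue $L_2$ norm. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or sequence and the spectral norm of a matrix. We put $\phi^\circ=\phi-\int\phi f$. Throughout, $s>0$ and $p=s/d$. The positive constants $C,c$ may change from line to line.

Call $q$ *admissible* if $q\in\{1,2^d,4^d,\dots\}$. Split the unit cube into $q$ equal cubes $I$. Let $V_q$ consist of the functions that are polynomials of degree less than $s$ on each $I$, and let $P_q$ be the orthogonal projection of $L_2(f)$ onto $V_q$. These spaces are nested and contain the constants.

Let the vector $\Phi_I(u)\in\mathbb R^D$ list a Lebesgue-orthonormal basis of these polynomials on $I$, extended by zero. By scaling, $|\Phi_I|^2\le K_0q$ with $K_0=K_0(s,d)$. By (1), $\Gamma_I=\int\Phi_I\Phi_I^Tf\succeq\delta\,\mathrm{Id}$. The components $\psi_1,\dots,\psi_{Dq}$ of the vectors $\Gamma_I^{-1/2}\Phi_I$ form an orthonormal basis of $V_q$ in $L_2(f)$. With $K=K_0/\delta$,

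$$\sum_\nu\psi_\nu^2\le Kq,\qquad \|w\|_\infty^2\le Kq\|w\|^2\quad(w\in V_q). \tag{2}$$

*Lemma 1:* Let $X_1,\dots,X_N$ be i.i.d. in $\mathbb R^D$, with $|X_i|^2\le R$ and $\Gamma=EX_1X_1^T\succeq (R/(\theta N))\mathrm{Id}$, where $R>0$ and $0<\theta\le1$. Put

$$\hat\Gamma=N^{-1}\Big(\sum_iX_iX_i^T+R\,\mathrm{Id}\Big),\qquad T=\Gamma^{1/2}\hat\Gamma^{-1}\Gamma^{1/2}.$$

Then $E|T-\mathrm{Id}|^2\le C\theta$, with $C$ depending only on $D$.

The proof is in Appendix A. Given $N\ge Kq$ inputs, let $\hat\Gamma_I$ and $T_I$ be the matrices of Lemma 1 for $X_i=\Phi_I(U_i)$ and $R=K_0q$. Define an operator on $V_q$ by

$$Tw=\sum_I\Phi_I^T\hat\Gamma_I^{-1}\langle\Phi_I,w\rangle .$$

In the basis $\{\psi_\nu\}$ it is block diagonal, with symmetric blocks $T_I$. Hence, for each fixed $w\in V_q$,

$$E\|Tw-w\|^2\le C(q/N)\|w\|^2,\qquad E\|Tw\|^2\le C\|w\|^2. \tag{3}$$

Next, let $\mathcal T$ be a block of $N$ consecutive times, all later than $t_0$. Suppose that

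$$e_t=a+b_t+\sum_{t_0<i\le t}\phi_{t-i}(U_i),\qquad t\in\mathcal T, \tag{4}$$

with nonrandom numbers $a,b_t$ and nonrandom functions $\phi_j=\phi_j^\circ$. Put $\mathcal E=\sum_{j\ge0}\|\phi_j\|^2$ and $b^2=N^{-1}\sum_t b_t^2$. With a bar denoting the average over $\mathcal T$, define

$$\hat C_j(\psi)=\frac1N\sum_{t\in\mathcal T}(e_t-\bar e)\,\psi(U_{t-j}). \tag{5}$$

*Lemma 2:* For bounded $\psi$ and $0\le j<\min\mathcal T-t_0$,

$$E\big(\hat C_j(\psi)-\langle\phi_j,\psi\rangle\big)^2\le\frac{20}N\Big\{\|\psi^\circ\|^2(\mathcal E+b^2)+\|\psi^\circ\phi_j\|^2+\frac{\|\psi^\circ\|_\infty^2}{N}\,\mathcal E\Big\}.$$

The proof is in Appendix B.

## III. Identification Algorithm

We observe $(U_1,Y_1),\dots,(U_n,Y_n)$, where

$$Y_t=\beta+\sum_{j\ge0}g_j\,m^\circ(U_{t-j})+Z_t,\qquad g_0=1. \tag{6}$$

The quantities $\beta,f,g,m$ are unknown. For some $B>0$ and $r\ge0$,

$$\sum_{j\ge k}g_j^2\le B^2k^{-2r},\qquad k\ge1. \tag{7}$$

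The noise need not be white. We assume only that

$$\{Z_t\}\text{ is independent of }\{U_t\},\qquad EZ_t^2\le\sigma^2. \tag{8}$$

The cascade system of [5] has this form once its direct gain, assumed nonzero, is absorbed into $m$. Its impulse response decays exponentially, so (7) holds for every $r$ with a suitable $B$.

Since (6) determines $m$ only up to an additive constant, we put

$$\mathrm{MISE}(\hat m)=E\min_{a\in\mathbb R}\|\hat m-m-a\|_2^2\ \le\ \delta^{-1}E\|\hat m^\circ-m^\circ\|^2 .$$

Remark 1 below treats the regression function itself. Our smoothness assumption is

$$\|m^\circ\|\le A,\qquad\|m-P_qm\|\le Aq^{-p}\quad\text{for all admissible }q. \tag{9}$$

Let $s_0=\lceil s\rceil-1$. The Hölder ball $H(s,L)$ consists of the functions whose partial derivatives of order at most $s_0$ are bounded by $L$, those of order $s_0$ being Lipschitz of order $s-s_0$ with constant $L$. By Taylor's formula, its members satisfy (9) with $A=C(s,d)L$, whatever the density.

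The algorithm uses $s$, $B$, an integer $M\ge4K$, and an admissible $q\le n/(8M)$. It starts from $\hat m=0$ and $\hat g=(1,0,0,\dots)$. It runs through epochs $l=0,1,\dots,\bar l$, where $2^{\bar l}$ is the largest power of two not exceeding $n/(8M)$. In epoch $l$, put

$$k=2^l,\qquad N=Mk,\qquad q_l=\text{the largest admissible number}\le\min(q,k).$$

The epoch occupies the times $4N<t\le8N$ and has three steps.

1. On $\mathcal T=(5N,6N]$, compute the residuals
$$e_t=Y_t-\sum_{j=0}^k\hat g_j\hat m(U_{t-j}) \tag{10}$$
and use them in (5).

2. Compute the matrices $\hat\Gamma_I$ for $V_{q_l}$ from the inputs in $(6N,7N]$, and put
$$\hat m^+=\hat m+\sum_I\Phi_I^T\hat\Gamma_I^{-1}\hat C_0(\Phi_I). \tag{11}$$

3. If $\hat m$ is constant, put $\hat g^+=\hat g$. Otherwise compute
$$\hat v=\frac1N\Big\{\frac12\sum_{i=1}^N\big(\hat m(U_{6N+2i})-\hat m(U_{6N+2i-1})\big)^2+(\sup\hat m-\inf\hat m)^2\Big\}$$
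and $\tilde g_j=\hat g_j+\hat C_j(\hat m)/\hat v$ for $1\le j\le k$. Let $(\hat g_1^+,\dots,\hat g_k^+)$ be the projection of $\tilde g$ onto the Euclidean ball of radius $B$ about the origin. Put $\hat g_0^+=1$ and $\hat g_j^+=0$ for $j>k$.

The pair $(\hat m^+,\hat g^+)$ starts the next epoch. The last $\hat m^+$ is our estimate, denoted by $\hat m_{n,q}$.

We measure the errors of the two subsystems by

$$x=\|\hat m^\circ-m^\circ\|^2,\qquad y=\|m^\circ\|^2\,|\hat g-g|^2 ,$$

and write $x_l,y_l$ for their expectations at the start of epoch $l$.

*Lemma 3:* Let (1) and (6)–(9) hold, and put $\tau_l=\sigma^2+A^2B^22^{-2rl}$. Then

$$x_{l+1}\le3A^2q_l^{-2p}+C\frac{q_l}{M2^l}(x_l+y_l+\tau_l), \tag{12}$$

$$y_{l+1}\le Cx_l+\frac CM\,y_l+C\tau_l, \tag{13}$$

where $C$ depends only on $s,d,\delta,B$, and not on $M$.

*Proof:* Let $E'$ denote expectation given the whole noise sequence and the inputs up to time $4N$. Under this conditioning, $\hat m$ and $\hat g$ are fixed and the later inputs are still i.i.d. The residuals have the form (4), with $t_0=4N$ and

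$$\phi_j=g_jm^\circ-\hat g_j\hat m^\circ,\qquad b_t=Z_t+\sum_{i\le4N}g_{t-i}m^\circ(U_i).$$

All lags in $b_t$ exceed $N\ge k$, so $Eb^2\le\tau_l$. Also $\phi_0=m^\circ-\hat m^\circ$ and $\phi_j=(g_j-\hat g_j)m^\circ+\hat g_j\phi_0$. Hence

$$\mathcal E\le2y+2(1+B^2)x. \tag{14}$$

*The nonlinear subsystem.* Put $\zeta=\sum_\nu(\hat C_0(\psi_\nu)-\langle\phi_0,\psi_\nu\rangle)\psi_\nu$, where $\{\psi_\nu\}$ is the basis of $V_{q_l}$. By (2),

$$\sum_\nu(\psi_\nu^\circ)^2\le4Kq_l,\qquad \|\psi_\nu^\circ\|_\infty^2\le Kq_l\le N .$$

Summing Lemma 2 over $\nu$ therefore gives $E'\|\zeta\|^2\le C(q_l/N)(\mathcal E+b^2)$.

With $P=P_{q_l}$, formula (11) reads $\hat m^+=\hat m+T(P\phi_0+\zeta)$. Since $\hat m\in V_{q_l}$, we have $\phi_0-P\phi_0=m-Pm$. Thus, up to an additive constant,

$$\hat m^+-m=-(m-Pm)+(T-\mathrm{Id})P\phi_0+T\zeta .$$

The operator $T$ uses only inputs after time $6N$, so it is independent of $(\phi_0,\zeta)$. Now (3), (9), and (14) give (12).

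*The linear subsystem.* Let $y^+$ be the value of $y$ for $\hat g^+$. Both $|\hat g-g|$ and $|\hat g^+-g|$ are at most $2B$. If $\hat m$ is constant, then $x=\|m^\circ\|^2$ and $y^+\le4B^2x$.

Otherwise put $v=\|\hat m^\circ\|^2>0$ and $T_0=v/\hat v$. By (2), $(\sup\hat m-\inf\hat m)^2\le4Kq_lv$. Lemma 1, with $D=1$ and $\theta=4K/M$, yields $E'(T_0-1)^2\le C/M$.

Let $\eta_j=\hat C_j(\hat m)-\langle\phi_j,\hat m\rangle$. We have $\sum_j\|\hat m^\circ\phi_j\|^2\le Kq_lv\mathcal E$ and $q_l\le k$, so Lemma 2 gives

$$\sum_{j=1}^kE'\eta_j^2\le\frac CM\,v(\mathcal E+b^2).$$

Since $\phi_j=(g_j-\hat g_j)\hat m^\circ+g_j\phi_0$,

$$\tilde g_j-g_j=(T_0-1)(g_j-\hat g_j)+T_0\,g_j\frac{\langle\phi_0,\hat m^\circ\rangle}v+T_0\frac{\eta_j}v . \tag{15}$$

Here $\langle\phi_0,\hat m^\circ\rangle^2\le xv$, and $T_0$ is conditionally independent of the $\eta_j$. Moreover, $v\le2\|m^\circ\|^2+2x$ implies $v|g-\hat g|^2\le2y+8B^2x$. Using (14), we obtain

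$$v\,E'\sum_{j=1}^k(\tilde g_j-g_j)^2\le Cx+\frac CM(y+b^2).$$

The vector $(g_1,\dots,g_k)$ lies in the ball of radius $B$, so projection does not increase the distance to it. Since $\|m^\circ\|^2\le2v+2x$,

$$y^+\le2v\sum_{j=1}^k(\tilde g_j-g_j)^2+8B^2x+A^2B^2k^{-2r}.$$

Taking expectations proves (13). □

## IV. Mean Integrated Square Error

*Theorem 1:* There is $M_0=M_0(s,d,\delta,B)$ with the following property. Let (1) and (6)–(9) hold, and let $M\ge M_0$. Then, for every $\sigma\ge0$ and every admissible $q\le n/(8M)$,

$$E\|\hat m_{n,q}^\circ-m^\circ\|^2\le C\Big\{A^2q^{-2s/d}+\frac qn\big(\sigma^2+A^2n^{-2r}\big)\Big\}, \tag{16}$$

where $C$ depends only on $s,d,\delta,B,M$. The same bound holds for $\mathrm{MISE}(\hat m_{n,q})$.

*Remark 1:* Suppose, as in [5], that the noise is white with zero mean and that $\sum|g_j|<\infty$. The function estimated there is $\mu(u)=E\{Y_t\mid U_t=u\}=\beta+m^\circ(u)$. Compute $\hat m$ from the first half of the record, and obtain $\hat\mu$ by adding the average of $Y_t-\hat m(U_t)$ over the second half. Then

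$$\hat\mu-\mu=(\hat m^\circ-m^\circ)+(\bar Y-\beta)-\overline{\hat m^\circ(U_t)} .$$

The last two terms have mean square $O(1/n)$. Hence (16) holds for $E\|\hat\mu-\mu\|_2^2$ with an additional term $O(1/n)$. For $d=1$ and $s\le1$, the corresponding bound of [5] is of order $q^{-2s}+q/n+q/n^{2s}$, however small $\sigma$ is.

*Proof of Theorem 1:* We may assume $r\le p$. Indeed, if $r>p$, then (7) also holds with $p$ in place of $r$, and $(q/n)n^{-2p}\le q^{-2p}$. Put

$$z_l=x_l+M^{-1/2}y_l,\qquad u_l=\sigma^2+A^2(q^{-2p}+2^{-2rl}).$$

Since $q_l\ge2^{-d}\min(q,2^l)$, we have $A^2q_l^{-2p}+\tau_l\le Cu_l$. Since also $q_l\le2^l$, Lemma 3 gives

$$z_{l+1}\le C_1M^{-1/2}z_l+Cu_l,$$

with $C_1$ independent of $M$. Choose $M_0\ge4K$ so that $C_1M_0^{-1/2}\le4^{-p}/2$. Because $u_l\le4^pu_{l+1}$,

$$\frac{z_{l+1}}{u_{l+1}}\le\frac12\,\frac{z_l}{u_l}+C .$$

Initially $z_0\le(1+B^2)u_0$. It follows that $x_l+y_l\le M^{1/2}z_l\le Cu_l$ for all $l$.

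Insert this bound into (12) at $l=\bar l$, where $q_{\bar l}=q$ and $M2^{\bar l}>n/16$. The result is (16). □

## V. Convergence Rates

Let $R_n(\sigma)$ be the infimum, over all estimates, of the supremum of the MISE over all systems (6) with $m\in H(s,L)$ that satisfy (1), (7), and (8).

*Theorem 2:* Fix $d\ge1$, $s,L,B>0$, $r\ge0$, and $0<\delta\le1$. Uniformly in $n\ge1$ and $0\le\sigma\le1$,

$$R_n(\sigma)\asymp n^{-2s/d}+\Big(\frac{\sigma^2+n^{-2r}}n\Big)^{2s/(2s+d)} . \tag{17}$$

The lower bound holds already for a uniform input and Gaussian white noise.

*Remark 2:* Without measurement noise,

$$R_n(0)\asymp\begin{cases}n^{-2s(2r+1)/(2s+d)},&r\le s/d,\\ n^{-2s/d},&r\ge s/d.\end{cases}$$

This is faster than Stone's rate for every $r>0$. For a Lipschitz characteristic and the dynamics of [5], the rate is $n^{-2}$ instead of $n^{-2/3}$. The unknown dynamics cost nothing in order when $r\ge s/d$ or $\sigma\ge cn^{-r}$. If $r<s/d$ and $\sigma=o(n^{-r})$, the rate is strictly slower than for a memoryless system.

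*Proof of Theorem 2:* For $n<8M$, the estimate $0$ gives the upper bound. Otherwise apply Theorem 1 with the largest admissible $q$ not exceeding

$$\min\Big\{\frac n{8M},\ \Big(\frac{2n}{\sigma^2+n^{-2r}}\Big)^{1/(2p+1)}\Big\}.$$

For the lower bound, take $f=1$, $\beta=0$, and i.i.d. $N(0,\sigma^2)$ noise. Let $\psi\ne0$ be a smooth function with compact support in the open unit cube and with $\int\psi=0$. For an even integer $\nu$, split the cube into $q=\nu^d$ equal cubes.

Write $u^1$ for the first coordinate of $u$. For each of the $q/2$ cubes in $\{u^1\ge1/2\}$, with lower corner $w_i$, put $\psi_i(u)=\nu^{-s}\psi(\nu(u-w_i))$. Then $\|\psi_i\|_2^2=cq^{-2p-1}$. Define

$$m_\omega(u)=c_0\Big(u^1+\sum_i\omega_i\psi_i(u)\Big),\qquad\omega\in\{0,1\}^{q/2}.$$

For a small $c_0>0$ independent of $\nu$, all these functions belong to $H(s,L)$. They have the same integral. After an estimate is shifted to have this integral too, our loss becomes the ordinary squared $L_2$ distance.

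Let $H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$ be the squared Hellinger distance. Suppose that $H^2\le1$ for the laws of the data under any two $\omega$ that differ in one coordinate. By Assouad's lemma [14, Theorem 2.12], every estimate of $\omega$ then has worst-case expected Hamming error at least $cq$. Consequently $R_n(\sigma)\ge cq^{-2p}$.

In each of the three cases below, the pairs $(U_t,Y_t)$ are i.i.d. It therefore suffices that $H_1^2\le1/n$, where $H_1$ is the distance for one pair. We take the smallest even $\nu$ for which the stated bound ensures this.

*(a) Gaps between inputs.* Let $g=(1,0,\dots)$. The two laws agree unless $U_t$ falls in one particular cube, so $H_1^2\le2/q$. This gives $R_n(\sigma)\ge cn^{-2p}$.

*(b) Measurement noise.* For the same $g$ and $\sigma>0$, bounding $H_1^2$ by the Kullback–Leibler divergence gives $H_1^2\le Cq^{-2p-1}/\sigma^2$. Hence $R_n(\sigma)\ge c(\sigma^2/n)^{2p/(2p+1)}$.

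*(c) Memory.* Put $\gamma_0=1$ and $\gamma_l=(B/2)n^{-r}l^{-r-2}$ for $l\ge1$. Let $g_{ln}=\gamma_l$, and let all other $g_j$ vanish. Then (7) holds, $\sum_l\gamma_l\le1+B$, and

$$Y_t=\sum_{l\ge0}\gamma_l\,m_\omega^\circ(U_{t-ln})+Z_t .$$

Different $t\in\{1,\dots,n\}$ involve disjoint sets of inputs, so the pairs are again i.i.d.

Consider the density $h(x)=4\sin^2(2\pi x)\mathbf 1_{[0,1/2]}(x)$. Its square root is absolutely continuous, and its derivative has squared $L_2$ norm $4\pi^2$. Therefore

$$\int\big(\sqrt{h(x-a)}-\sqrt{h(x)}\big)^2dx\le4\pi^2a^2,\qquad a\in\mathbb R. \tag{18}$$

Generate the first coordinate of each $U_{t-ln}$, $l\ge1$, by an independent coin toss. With probability $1/4$ draw it from $h$, and otherwise from the density $(4-h)/3$ on $[0,1]$. The result is uniform. Let $l^*$ be the first $l$ for which $h$ is used, and let $X$ be the coordinate so drawn.

Reveal $l^*$, $Z_t$, and all coordinates of all $U_{t-ln}$, $l\ge0$, except $X$. This can only increase the Hellinger distance, and the law of the revealed variables does not depend on $\omega$.

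Given these variables, $X$ has density $h$. All the $\psi_i$ vanish where $u^1\le1/2$, so $Y_t$ equals $c_0\gamma_{l^*}X$ plus a constant depending on $\omega$. Changing $\omega_i$ moves that constant by $\pm c_0\Delta$, where

$$\Delta=\sum_{l\ne l^*}\gamma_l\psi_i(U_{t-ln}).$$

Given $l^*$, each input in this sum has density at most $4/3$. Minkowski's inequality gives $E\{\Delta^2\mid l^*\}\le\frac43(1+B)^2\|\psi_i\|_2^2$. Since $l^*$ is geometric, (18) yields

$$H_1^2\le4\pi^2E\{\Delta^2/\gamma_{l^*}^2\}\le Cn^{2r}q^{-2p-1}E\{(l^*)^{2r+4}\}\le Cn^{2r}q^{-2p-1}.$$

Thus $R_n(\sigma)\ge c(n^{-2r}/n)^{2p/(2p+1)}$. The largest of the three bounds has the order (17). □

## VI. The Exact Constant

In this section $d=1$, the density $f$ is also bounded above, and $r>1/2$. The noise is i.i.d. with mean zero and variance $\sigma^2>0$. The quantities $f,g,\sigma$ are fixed as $n\to\infty$, and constants may depend on them.

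Let $\varphi_{2\nu-1}(u)=\sqrt2\cos2\pi\nu u$ and $\varphi_{2\nu}(u)=\sqrt2\sin2\pi\nu u$ for $\nu\ge1$. Put $\nu_h=\lceil h/2\rceil$ and $c_h(m)=\int m\varphi_h$. We consider the class

$$W_n=\Big\{m:\ \|m\|_W^2:=\sum_h\nu_h^{2s}c_h(m)^2\le L^2,\quad\sum_hc_h(m)^2\ge(\log n)^{-2}\Big\}.$$

The second condition ensures that the linear subsystem is excited. Define

$$J=\int_0^1\frac{du}{f(u)},\qquad\Theta=\frac{\sigma^2J}{|g|^2},\qquad\rho_n=\big((2s+1)L^2\big)^{\frac1{2s+1}}\Big(\frac{2s}{s+1}\,\frac\Theta n\Big)^{\frac{2s}{2s+1}}.$$

*Theorem 3:* Let (1), (6)–(8), and the assumptions of this section hold, with any $s>0$.

(a) There is an estimate $\tilde m$, using only the data and $s,L,\delta,B,\sigma$, such that
$$\sup_{m\in W_n}\mathrm{MISE}(\tilde m)\le(1+o(1))\rho_n .$$

(b) If the noise is Gaussian, every estimate has maximal MISE over $W_n$ at least $(1-o(1))\rho_n$, even if it uses $f$ and $g$.

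*Proof of (a):* All bounds below are uniform over $W_n$, and $\tilde O$ hides powers of $\log n$. Put

$$N'=\lfloor n/\log n\rfloor,\qquad k=\lfloor\log n\rfloor,\qquad\kappa(\Theta)=\Big(\frac{(s+1)(2s+1)L^2n}{2s\Theta}\Big)^{1/(2s+1)}.$$

Note that $\rho_n=2s\Theta\kappa(\Theta)/((s+1)n)$.

*Step 1: pilot estimates from the first $2N'$ observations.* Condition (9) holds with $A=CL$. To see this, split the Fourier series of $m$ at frequency $q$. The high part has $L_2$ norm at most $Lq^{-s}$. The derivative of order $\lceil s\rceil$ of the low part has $L_2$ norm at most $CLq^{\lceil s\rceil-s}$, and Taylor's formula applies on each cell. Boundedness of $f$ transfers these bounds to $L_2(f)$.

Theorem 1, with $q\asymp n^{1/(2s+1)}$, therefore supplies $\hat m\in V_q$ such that $E\|\hat m^\circ-m^\circ\|^2=\tilde O(\rho_n)$.

To estimate $g$, put $h_0=\lceil(\log n)^{2/s}\rceil$, $\alpha_h=\langle m^\circ,\varphi_h\rangle$, and $\alpha=\max_{h\le h_0}|\alpha_h|$. We have

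$$\|m^\circ\|^2=\sum_hc_h(m)\alpha_h\le L\sqrt{h_0}\,\alpha+C\|m^\circ\|h_0^{-s},\qquad\|m^\circ\|\ge\frac{\sqrt\delta}{\log n}.$$

Hence $1/\alpha=\tilde O(1)$. Compute (5) with $e_t=Y_t$ on $(N',2N']$. By Lemma 2, applied given the noise and the inputs up to time $0$,

$$\hat C_j(\varphi_h)=g_j\alpha_h+\eta_{jh},\qquad \eta^2:=\sum_{j=0}^k\sum_{h\le h_0}\eta_{jh}^2,\qquad E\eta^2=\tilde O(1/n).$$

Let $\hat h\le h_0$ maximize $|\hat C_0(\varphi_h)|$. Form the vector of ratios $\hat C_j(\varphi_{\hat h})/\hat C_0(\varphi_{\hat h})$, $1\le j\le k$, taking it to be zero if the denominator vanishes. Project it onto the ball of radius $B$ to obtain $\hat g_1,\dots,\hat g_k$. Set $\hat g_0=1$ and $\hat g_j=0$ for $j>k$.

If $\eta\le\alpha/2$, the denominator has modulus at least $\alpha/2$, and the $j$th ratio differs from $g_j$ by $(\eta_{j\hat h}-g_j\eta_{0\hat h})/\hat C_0(\varphi_{\hat h})$. Thus $\sum_{j\le k}(\hat g_j-g_j)^2\le C\eta^2/\alpha^2$. This also holds if $\eta>\alpha/2$, because the left side is at most $4B^2$. Consequently,

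$$E\sum_{j\le k}(\hat g_j-g_j)^2=\tilde O(1/n). \tag{19}$$

Let $\hat f$ be the histogram of the pilot inputs with $k$ equal bins, and put $\hat J=\int1/\max(\hat f,\delta)$. Then $1/2\le\hat J\le1/\delta$ and $|\hat J-J|\le\delta^{-2}\int|\hat f-f|$. Histograms are $L_1$-consistent for every density when $k\to\infty$ and $k/N'\to0$ [3]. Therefore $\hat\Theta=\sigma^2\hat J/|\hat g|^2$ stays in a fixed compact subset of $(0,\infty)$ and tends to $\Theta$ in probability.

*Step 2: the estimate.* Compute the residuals (10) on $\mathcal T=(3N',n-N']$, a block of length $N\sim n$. Combine the statistics (5) into

$$\hat C_*=|\hat g|^{-2}\sum_{j=0}^k\hat g_j\hat C_j .$$

Take an admissible $Q\asymp n^{(s+1)/(2s+1)}$, and compute the $\hat\Gamma_I$ for $V_Q$ from the last $N'$ inputs. With $\hat\kappa=\kappa(\hat\Theta)$ and Pinsker's weights $\lambda_h=(1-(\nu_h/\hat\kappa)^s)_+$, define

$$\check m=\hat m+\sum_I\Phi_I^T\hat\Gamma_I^{-1}\hat C_*(\Phi_I),\qquad\tilde m=\sum_h\lambda_hc_h(\check m)\varphi_h .$$

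*Step 3: its error.* Let $\mathcal F$ be generated by the input and noise up to time $2N'$. Given $\mathcal F$, the sequence $e_t-Z_t$ has the form (4), with $t_0=2N'$ and with $\phi_j$ as in Lemma 3. By (7), (14), (19), and $r>1/2$,

$$k\,E(\mathcal E+b^2)\le\tilde O(\rho_n)+Ck^{1-2r}\to0 . \tag{20}$$

Put $\vartheta=|\hat g|^{-2}\sum_j\hat g_jg_j$ and

$$\phi_*=|\hat g|^{-2}\sum_j\hat g_j\phi_j=\vartheta m^\circ-\hat m^\circ .$$

The number $\vartheta$ is bounded, and $E(\vartheta-1)^2=\tilde O(1/n)$ by (19). Define $\zeta\in V_Q$ by $\langle\zeta,\psi\rangle=\hat C_*(\psi)-\langle\phi_*,\psi\rangle$ for $\psi\in V_Q$. Up to an additive constant, $\check m-m=T\zeta+\xi$, where

$$\xi=(\vartheta-1)m^\circ-\vartheta(m-P_Qm)+(T-\mathrm{Id})P_Q\phi_* .$$

By (3) and (9),

$$E\|\xi\|^2\le\tilde O(1/n)+CQ^{-2s}+(Q/N')\tilde O(\rho_n)=o(\rho_n). \tag{21}$$

Since $T$ is self-adjoint, $c_h(T\zeta)=\langle\zeta,\chi_h\rangle$ with $\chi_h=TP_Q(\varphi_h/f)$. Uniformly in $h$ and $u$,

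$$E\|\chi_h\|^2\le(1+o(1))\int\varphi_h^2/f,\qquad E\chi_h(u)^2\le C. \tag{22}$$

The first bound follows from (3). For the second, (2) gives $\chi_h(u)^2\le KQ|T_I|^2\int_I\varphi_h^2/f\le C|T_I|^2$ for $u\in I$.

Write $\langle\zeta,\chi_h\rangle=S_h+S_h'$, where

$$S_h=\frac1{N|\hat g|^2}\sum_{t\in\mathcal T}(Z_t-\bar Z)\sum_{j=0}^k\hat g_j\chi_h^\circ(U_{t-j}).$$

To bound $S_h'$, use the Cauchy–Schwarz inequality over $j$ and apply Lemma 2 given $\mathcal F$ and $T$. Averaging over $T$ with (2) and (22), and then using (20), gives

$$ES_h'^2\le \frac{Ck}{N}E(\mathcal E+b^2)=o(1/n).$$

For $S_h$, integrate first over the noise and then over the inputs. This gives

$$E\{S_h\mid\mathcal F\}=0,\qquad E\{S_h^2\mid\mathcal F\}\le\frac{\sigma^2E\|\chi_h\|^2}{N|\hat g|^2}.$$

The loss of $\tilde m$ is the sum over $h$ of the squares of

$$\big[(\lambda_h-1)c_h(m)+\lambda_hS_h\big]+\lambda_h\big[S_h'+c_h(\xi)\big].$$

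Only $O(n\rho_n)$ weights are nonzero. By (21), the second terms have total mean square $o(\rho_n)$.

For the first terms, use (22), the identity $\varphi_{2\nu-1}^2+\varphi_{2\nu}^2=2$, and a Riemann sum for $\sum\lambda_h^2$. Their total mean square given $\mathcal F$ is at most

$$L^2\hat\kappa^{-2s}+(1+o(1))\frac{\sigma^2J}{n|\hat g|^2}\,\frac{4s^2\hat\kappa}{(s+1)(2s+1)} .$$

Divided by $\rho_n$, this expression is bounded and tends to $1$ in probability. Bounded convergence and Minkowski's inequality prove (a).

*Proof of (b):* Take $\beta=0$ and fix $0<\eta<1$. Choose a Fejér mean $a$ of $f^{-1/2}$, of degree $\nu_*$, such that

$$|a|\le\delta^{-1/2},\qquad\|a^2f-1\|_2\le\eta,\qquad\Big|J^{-1}\!\int a^2-1\Big|\le\eta .$$

This is possible because $f$ is bounded above and below. Put $\varepsilon^2=\sigma^2/(n|g|^2)$ and $\kappa=(1-\eta)^{1/(2s+1)}\kappa(\Theta)$. Let $h$ range over the indices with $\nu_*+2\le\nu_h<\kappa$. Consider the prior

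$$m=\frac{\varphi_1}{\log n}+a\sum_h\theta_h\varphi_h,$$

where the $\theta_h$ are independent $N(0,s_h^2)$ variables with $s_h^2=\varepsilon^2((\kappa/\nu_h)^s-1)$.

The frequencies of $a\varphi_h$ lie within $\nu_*$ of $\nu_h$, and $\|a\varphi_h\|_2^2=\int a^2$. Hence $\int m=0$ and $\|m\|_2\ge1/\log n$. A Riemann sum gives

$$E\|m\|_W^2\le o(1)+\Big(\int a^2\Big)\sum_hs_h^2(\nu_h+\nu_*)^{2s}\le(1-\eta^2)L^2+o(1).$$

We have $s_h^2\nu_h^{2s}\le\varepsilon^2\kappa^{2s}\le C/\kappa$, and $a$ is a fixed trigonometric polynomial. Thus $\|m\|_W$ is an $O(\kappa^{-1/2})$-Lipschitz function of the standard normal vector $(\theta_h/s_h)$. Gaussian concentration gives $P(m\notin W_n)\le e^{-c\kappa}$ for large $n$.

An estimate can be centered and projected onto the $L_2$ ball of radius $L$ without increasing its loss on $W_n$. For such an estimate, the event $\{m\notin W_n\}$ contributes $o(\rho_n)$ to the Bayes risk, by the Cauchy–Schwarz inequality. It remains to bound the Bayes risk from below.

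Reveal all inputs, including those before time $1$. The model is then linear and Gaussian in $\theta$. Since the inputs are independent, its information matrix $\mathcal I$ satisfies

$$E\mathcal I=\varepsilon^{-2}\big[\langle(a\varphi_h)^\circ,(a\varphi_{h'})^\circ\rangle\big]\preceq\varepsilon^{-2}(\mathrm{Id}+F),\qquad F=\Big[\int(a^2f-1)\varphi_h\varphi_{h'}\Big].$$

The posterior covariance is $(\operatorname{diag}(s_h^{-2})+\mathcal I)^{-1}$. Put $G=[\int a^2\varphi_h\varphi_{h'}]$ and $\Lambda=\operatorname{diag}(1-(\nu_h/\kappa)^s)$. Matrix inversion is convex and order-reversing on positive definite matrices. The Bayes risk is therefore at least

$$\varepsilon^2\operatorname{tr}\big[G(\Lambda^{-1}+F)^{-1}\big]\ge\varepsilon^2\big\{\operatorname{tr}(G\Lambda)-\operatorname{tr}(\Lambda G\Lambda F)\big\}.$$

Here we used $X^{-1}\succeq2\Lambda-\Lambda X\Lambda$, valid for $X\succ0$.

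The first trace equals $(1+o(1))\frac{2s\kappa}{s+1}\int a^2$. By Bessel's inequality, the Frobenius norms of $G$ and $F$ are at most $2\sqrt\kappa/\delta$ and $2\sqrt\kappa\,\eta$. The second trace is thus at most $4\kappa\eta/\delta$.

The Bayes risk is consequently at least $(1-C\eta-o(1))\rho_n$, with $C$ independent of $\eta$. Letting $\eta\to0$ proves (b). □

## VII. Other Systems

For $d=1$, the parallel system of [5] can be written as

$$Y_t=\beta+m^\circ(U_t)+\sum_{j\ge1}g_jw^\circ(U_{t-j})+Z_t,\qquad w(u)=u,$$

where $m$ includes the instantaneous linear term. Use $w$ in place of $\hat m$ in the lagged terms of (10) and in step 3 of the algorithm. Theorems 1 and 2 then remain true, with $\max(A,1)$ in place of $A$.

Indeed, now $\phi_j=(g_j-\hat g_j)w^\circ$ for $j\ge1$. With $y=\|w^\circ\|^2|\hat g-g|^2$, we have $\mathcal E=x+y$. The bound $\|w^\circ\|^2\ge\delta/12$ replaces (2) in the analysis of step 3, provided $M\ge12/\delta$, and the middle term of (15) is absent. Lemma 3 follows as before. In case (c) of the lower bound, $Y_t$ is $\gamma_{l^*}X$ plus a constant, and changing $\omega_i$ moves that constant by $\pm c_0\psi_i(U_t)$. The same Hellinger bound results.

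## VIII. Final Remarks

Under (1) and (6)–(8), the error in recovering a Hölder characteristic has three unavoidable sources: gaps between the inputs, measurement noise, and the energy of the impulse response at lags of order $n$ and beyond. The rest of the system noise can be cancelled. No ordering of the inputs is needed, so Theorems 1 and 2 also cover systems with several inputs, to which the algorithms of [5] do not directly extend.

The results have two main limitations. The best $q$ depends on $s$, $r$, and $\sigma$, and we have not analyzed a data-driven choice. The exact constant is established only in the setting of Section VI; we have not determined it when $\sigma$ tends to zero.

## Appendix A

*Proof of Lemma 1:* Put $\tilde X_i=\Gamma^{-1/2}X_i$. Then $|\tilde X_i|^2\le\theta N$, and so $\theta N\ge E|\tilde X_i|^2\ge1$. We have

$$T^{-1}-\mathrm{Id}=\frac1N\sum_i(\tilde X_i\tilde X_i^T-\mathrm{Id})+\frac RN\Gamma^{-1}.$$

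The last matrix has norm at most $\theta$. Each entry of $\tilde X_i\tilde X_i^T-\mathrm{Id}$ has mean zero, variance at most $\theta N$, and modulus at most $2\theta N$. Its average over $i$ thus has fourth moment at most $4\theta^3+3\theta^2$. Hence $E|T^{-1}-\mathrm{Id}|^4\le C\theta^2$.

To bound $T$, we use a fourth-moment version of the exchangeability argument in [10]. Take four more independent copies $X_{N+1},\dots,X_{N+4}$. Put $S=N\hat\Gamma$ and $S'=S+\sum_{a=1}^4X_{N+a}X_{N+a}^T$. Since $S\succeq R\,\mathrm{Id}$, we have $S'\preceq5S$.

The numbers $h_i=X_i^TS'^{-1}X_i$, $i\le N+4$, are nonnegative and exchangeable, and their sum is at most $D$. The product of four distinct ones therefore has expectation at most $D^4/N^4$. Conditioning on $S$, we obtain

$$E(\operatorname{tr}T)^4=N^4E\prod_{a=1}^4X_{N+a}^TS^{-1}X_{N+a}\le(5N)^4E\prod_{a=1}^4h_{N+a}\le(5D)^4 .$$

Finally, $|T-\mathrm{Id}|\le(\operatorname{tr}T)\,|T^{-1}-\mathrm{Id}|$, and the Cauchy–Schwarz inequality completes the proof. □

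## Appendix B

*Proof of Lemma 2:* Neither $\hat C_j(\psi)$ nor $\langle\phi_j,\psi\rangle$ changes when a constant is added to $\psi$, so assume $\psi=\psi^\circ$. Let $\xi_t$ denote the sum in (4), and let $\bar\psi$ be the average of $\psi(U_{t-j})$. The error equals $D_1+D_2+D_3-\bar\xi\bar\psi$, where

$$D_1=\frac1N\sum_t(b_t-\bar b)\psi(U_{t-j}),\qquad D_2=\frac1N\sum_t\big\{(\phi_j\psi)(U_{t-j})-\langle\phi_j,\psi\rangle\big\},$$

$$D_3=\frac1N\sum_t\ \sum_{t_0<i\le t,\ i\ne t-j}\phi_{t-i}(U_i)\psi(U_{t-j}).$$

By independence, $ED_1^2\le b^2\|\psi\|^2/N$ and $ED_2^2\le\|\phi_j\psi\|^2/N$.

Two summands of $D_3$ are uncorrelated unless they involve the same unordered pair of times. Each such pair occurs at most twice. Hence $ED_3^2\le2\mathcal E\|\psi\|^2/N$.

Finally, write $\bar\xi=\sum_iA_i$ and $\bar\psi=\sum_iB_i$, where $A_i$ and $B_i$ are centered functions of $U_i$. Then

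$$\sum_iEA_i^2=E\bar\xi^2\le\mathcal E,\qquad\sum_iEB_i^2=\|\psi\|^2/N,\qquad|B_i|\le\|\psi\|_\infty/N .$$

Expanding the product and using the Cauchy–Schwarz inequality gives

$$\begin{aligned}E\bar\xi^2\bar\psi^2&=\sum_iE(A_i^2B_i^2)+\sum_{i\ne i'}\big\{EA_i^2\,EB_{i'}^2+2E(A_iB_i)E(A_{i'}B_{i'})\big\}\\&\le\frac{\|\psi\|_\infty^2\mathcal E}{N^2}+\frac{3\|\psi\|^2\mathcal E}N .\end{aligned}$$

The mean square of the error is at most four times the sum of these four bounds. □
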